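# Optimal partitions for modular Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular Markov chain Monte Carlo (MCMC) constrains a reversible kernel $M$ to the compartments of a partition and reweights the resulting averages. We determine, up to universal constants, what a well-chosen partition can guarantee in the worst case. Let $\lambda>0$ be the $(L+1)$-th smallest eigenvalue of $I-M$. On any state space, there is a partition into at most $L$ compartments whose constrained chains have relaxation time $O(L/\lambda)$. If $M$ has a spectral gap, the same partition controls the full estimator, including the estimated compartment probabilities. With unit weights and stationary chains of lengths proportional to those probabilities, its asymptotic variance is $O(L)\{\sigma^2(h)/\sqrt\lambda+\operatorname{Var}_\pi(h)/\lambda\}$, where $\sigma^2(h)$ is that of ordinary MCMC. A family of finite chains shows that the first bound is optimal, and that the second is optimal among partitions whose relaxation time is bounded in terms of $L$ and $\lambda$. The upper bounds are existence results and do not give an efficient partitioning algorithm.

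## 1 Introduction

A Markov chain on a multimodal target may equilibrate quickly within each mode and yet take very long to move between modes. Park (2026) proposed modular MCMC for this situation. The space is divided into non-overlapping compartments, and a chain is run in each by rejecting all moves that leave it. The rejected moves are counted, and an eigenvector of the resulting transition matrix estimates the compartment probabilities. Park proved a central limit theorem under the assumption that the constrained chains are geometrically ergodic.

That theorem leaves open how fast the constrained chains can be made and how large the limiting variance must then be. The first quantity governs the burn-in of each processor, and the second governs the total work. Neither is obviously controlled by the number of modes. A region through which several modes communicate must be given to a single compartment, and it then loses its other exits. The transition counters, in turn, may depend on boundary states that a constrained chain visits in long, infrequent bursts.

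The closest earlier result is due to Oveis Gharan and Trevisan (2014), who improved a theorem of Tanaka (2011). They partition a finite graph into at most $L$ sets of inner conductance $\Omega(\lambda/L^2)$, where $\lambda$ is the $(L+1)$-th eigenvalue of the normalized Laplacian. Cheeger's inequality then bounds the relaxation times by $O(L^4/\lambda^2)$. The square is costly for local samplers, for which $\lambda$ is small.

Our contributions are the following.

1. For every reversible kernel with $\lambda>0$, we prove that some partition into at most $L$ compartments has relaxation time $O(L/\lambda)$ and also satisfies an inequality for the boundary states (Section 3).
2. For kernels with a spectral gap, we bound the asymptotic variance of the modular estimator on that partition, using unit weights and proportional chain lengths. The variance of ordinary MCMC enters with a factor $O(L/\sqrt\lambda)$ (Section 4).
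3. We construct chains on which every partition into at most $L$ compartments has relaxation time $\Omega(L/\lambda)$. On these chains, any such partition with relaxation time below a prescribed threshold also attains the variance bound. A factor $1/\sqrt\lambda$ remains under any choice of weights and chain lengths (Section 5).
4. For strata sampled by Metropolizing a common kernel, we deduce that forbidding overlap costs a factor $\Theta(L)$ in relaxation time in the worst case (Section 5.1).

## 2 Modular Markov chain Monte Carlo

Let $M$ be a Markov kernel on a measurable space $\mathcal X$, reversible with respect to a probability measure $\pi$. Sets are measurable and are identified up to $\pi$-null sets. For $A\subset\mathcal X$, write
$$
\|f\|_A^2=\int_Af^2\,d\pi,\qquad \mathcal E_A(f)=\frac12\iint_{A\times A}\{f(x)-f(y)\}^2\,\pi(dx)M(x,dy).
$$
The subscript is omitted when $A=\mathcal X$. The eigenvalues of $I-M$ are understood in the min–max sense,
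$$
\lambda_k=\inf_{\dim\mathcal F=k}\ \sup_{0\ne f\in\mathcal F}\frac{\mathcal E(f)}{\|f\|^2},
$$
where $\mathcal F$ ranges over subspaces of $L^2(\pi)$. Thus $\lambda_1=0$ and $\lambda_2$ is the spectral gap.

Consider a partition into compartments $A_i$ of positive probability. The chain constrained to $A_i$ draws $\tilde X_i^{t+1}\sim M(X_i^t,\cdot)$ and moves there only if the draw lies in $A_i$. Its invariant law is $\pi_i=\pi(\cdot\mid A_i)$. Its relaxation time, or inverse spectral gap, is the least $\tau$ such that
$$
\inf_{b\in\mathbb R}\|f-b\|_{A_i}^2\le\tau\,\mathcal E_{A_i}(f)\qquad\text{for all }f.
$$
The *relaxation time of the partition* is the largest of these numbers.

Let $\hat Q_{ij}$ be the fraction of the $n_i$ draws of chain $i$ that fall in $A_j$. Let $\hat p$ be an invariant distribution of $\hat Q$, and let $\hat\pi_ih$ be the average of $h$ along chain $i$. With unit weights, Algorithm 1 of Park (2026) returns
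$$
\hat\pi h=\sum_i\hat p_i\,\hat\pi_ih .
$$
For general weights $w_i>0$, we take the global kernel to be $M$ with each move from $A_i$ to $A_j$ accepted with probability $\min(1,w_j/w_i)$. The vector $\hat p$ is then replaced by the normalization of $(\hat p_i/w_i)_i$. The weights do not change the constrained chains.

Throughout, $C$ denotes a universal constant that may change between occurrences. We have not optimized the constants.

## 3 Partitions with rapidly mixing compartments

**Assumption 1.** The space $L^2(\pi)$ has dimension at least $L+1$, and $\lambda:=\lambda_{L+1}>0$.

No separation between $\lambda_L$ and $\lambda_{L+1}$ is assumed. Our main result follows. All proofs are in the supplementary material.

**Proposition 1.** *Under Assumption 1, there is a partition of $\mathcal X$ into at most $L$ compartments such that, for every compartment $A$ and every $f\in L^2(\pi)$,*
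$$
\inf_{b\in\mathbb R}\int_A\left\{\lambda+\sqrt\lambda\,M(x,A^{c})\right\}\{f(x)-b\}^2\,\pi(dx)\le CL\,\mathcal E_A(f).\tag{1}
$$
*In particular, its relaxation time is at most $CL/\lambda$.*

The term $M(x,A^c)$ is the probability of incrementing a transition counter from $x$. Its presence in (1) lets us control the estimated compartment probabilities.

The proof first extracts disjoint, rapidly mixing cores and then divides the remaining states among them. This outline follows Oveis Gharan and Trevisan (2014). We carry out both steps with Dirichlet forms, which avoids the square in Cheeger's inequality.

The proposition supports using one compartment per mixture component, whatever the scales and overlaps of the components.

**Corollary 1.** *Let $\pi$ be a mixture of $L$ densities on $\mathbb R^d$, and let $M$ be its Metropolis kernel for a symmetric proposal density. Suppose that the Metropolis kernel of each component, with the same proposal, has spectral gap at least $\gamma>0$. Then some partition into at most $L$ compartments has relaxation time at most $CL/\gamma$.*

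## 4 Asymptotic variance of the modular estimator

**Assumption 2.** We have $\lambda_2>0$. The constrained chains are independent and start from their invariant laws. As $n=\sum_in_i\to\infty$, their lengths satisfy $n_i/n\to\nu_i>0$.

Fix $h\in L^2(\pi)$ and subtract its mean, so that $\pi h=0$. Ordinary MCMC with kernel $M$ has asymptotic variance
$$
\sigma^2(h)=2\langle h,(I-M)^{-1}h\rangle-\|h\|^2
$$
(Kipnis and Varadhan, 1986).

Suppose that the partition has finite relaxation time. Let $g$ minimize $\mathcal E(g)-2\langle h,g\rangle$ among functions that are constant on each compartment. Then $h-(I-M)g$ has mean zero on each compartment. Hence there is $v\in L^2(\pi)$ with
$$
\int_{A_i}\{v(x)-v(y)\}M(x,dy)=h(x)-(I-M)g(x),\qquad x\in A_i.
$$
Define $F(x,y)=v(x)-v(y)$ when $x$ and $y$ share a compartment, and $F(x,y)=g(x)-g(y)$ otherwise. This function is antisymmetric and satisfies
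$$
\int F(x,y)M(x,dy)=h(x).\tag{2}
$$

**Proposition 2.** *Under Assumption 2, with unit weights and a partition of finite relaxation time, $\sqrt n\,(\hat\pi h-\pi h)\Rightarrow\mathcal N(0,\sigma^2_{\rm mod}(h))$, where*
$$
\sigma^2_{\rm mod}(h)=\sum_i\frac{\pi(A_i)}{\nu_i}\int_{A_i}\left\{\int F(x,y)^2M(x,dy)-h(x)^2\right\}\pi(dx).\tag{3}
$$
*Every summand is nonnegative.*

**Proposition 3.** *Under Assumptions 1 and 2, use the partition of Proposition 1, unit weights, and $\nu_i=\pi(A_i)$. Then, for every $h\in L^2(\pi)$,*
$$
\sigma^2(h)\le\sigma^2_{\rm mod}(h)\le CL\left\{\frac{\sigma^2(h)}{\sqrt\lambda}+\frac{\operatorname{Var}_\pi(h)}{\lambda}\right\}.\tag{4}
$$

By (3), the upper bound persists if the chain lengths are proportional only up to a constant factor. The relaxation time alone would give $1/\lambda$ in place of $1/\sqrt\lambda$. The improvement comes from the boundary term in (1).

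## 5 An example attaining both bounds

Fix integers $L,\ell\ge2$ and a number $B>0$. Take $L$ states $t_1,\dots,t_L$, called modes, and join every pair by an edge. Add a hub and join it to each mode by a separate path of $\ell$ edges, called a leg. Give mass $L\ell$ to the hub, mass $2$ to each interior state of a leg, and mass $\Lambda$ to each mode, where
$$
\Lambda>2L\max(B,L\ell^2).
$$
Let $\pi$ be proportional to mass. From a state of mass $\mu$, the kernel $M$ moves to each neighbor with probability $1/\mu$ and otherwise stays put. This kernel is irreducible and reversible.

**Proposition 4.** *For this kernel, $1/(3\ell^2)\le\lambda\le2/\ell^2$. Every partition into at most $L$ compartments has the following properties.*

*(a) Its relaxation time is at least $L\ell^2/2\ge L/(6\lambda)$.*

*(b) If its relaxation time is at most $B$, there are a nonconstant function $h$ and a compartment $A_1$ with $\pi(A_1)\ge1/(2L)$ such that, for all weights and all chain lengths satisfying Assumption 2,*
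$$
\sigma^2_{\rm mod}(h)\ge\frac{\pi(A_1)}{\nu_1}\cdot\frac L{32}\left\{\frac{\sigma^2(h)}{\sqrt\lambda}+\frac{\operatorname{Var}_\pi(h)}\lambda\right\}.
$$

With proportional lengths, part (b) matches (4). With arbitrary lengths, it still gives $\sigma_{\rm mod}^2(h)\ge\sigma^2(h)/(64\sqrt\lambda)$. Some restriction on the relaxation time is needed in (b), because a single compartment recovers ordinary MCMC.

The loss arises because the counters treat an edge on a long leg like an edge that joins two modes directly. The compartment probabilities then inherit the slow fluctuations of the occupation of the legs.

### 5.1 Comparison with other stratification and partitioning methods

The eigenvector method for umbrella sampling uses overlapping strata (Thiede et al., 2016; Dinner et al., 2020). For a comparison on equal terms, take at most $L$ functions $b_i\ge0$ with $\sum_ib_i=1$. Sample the law proportional to $b_i\pi$ by accepting a move of $M$ from $x$ to $y$ with probability $\min\{1,b_i(y)/b_i(x)\}$. Let $\tau_{\rm over}$ be the infimum, over these families, of the largest relaxation time. Let $\tau_{\rm mod}$ be the same infimum over partitions.

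**Corollary 2.** *Under Assumption 1,*
$$
1/\lambda\le\tau_{\rm over}\le\tau_{\rm mod}\le CL/\lambda .
$$
*For the kernel of Proposition 4 with $\ell\ge L$, we have $\tau_{\rm mod}\ge(L/12)\,\tau_{\rm over}$.*

The theorem of Oveis Gharan and Trevisan (2014) also bounds the outer conductance of each set, and it has algorithmic versions; see Sun, Zhang and Zhou (2026) for recent work. Proposition 1 addresses neither point. Oveis Gharan and Trevisan used a central cluster attached to $L$ others to show a linear loss in conductance. Our example adapts that idea, with long legs and direct edges added to obtain the variance bound.

## 6 Conclusion

A reversible kernel with $\lambda_{L+1}=\lambda>0$ can be divided into at most $L$ constrained chains with relaxation time $O(L/\lambda)$. Under the conditions of Proposition 3, the same partition gives the variance bound (4). Proposition 4 shows that no method of choosing partitions can improve the order of either guarantee while retaining the other.

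Our compartments may be difficult to describe. Finding comparable ones from evaluations of the target density remains open, as do the best constants. For freely chosen chain lengths, our bounds determine the dependence on $\lambda$ but leave a gap of a factor $L$.

## Supplementary material

### S1 Notation

Sections S1–S4 prove Proposition 1. Put
$$
D=2/\lambda\ge1,\qquad\rho=D^{-1/2},\qquad R=DM,\qquad\omega(dx,dy)=\pi(dx)R(x,dy).
$$
The measure $\omega$ is symmetric. Unless a measure is shown, single integrals are with respect to $\pi$ and double integrals are with respect to $\omega$. Write $\nabla f=f(x)-f(y)$, $\operatorname{supp}f=\{f\ne0\}$, and
$$
E_A(f)=\tfrac12\iint_{A\times A}(\nabla f)^2,\qquad V_A(f)=\tfrac\rho2\iint_{A\times A}|\nabla f|,\qquad\Delta_Af(x)=\int_A\nabla f\,R(x,dy).
$$
Since $R(x,\mathcal X)=D$, the Cauchy–Schwarz inequality gives
$$
V_A(f^2)\le\sqrt{2E_A(f)}\,\|f\|_A,\qquad V(f)\le\sqrt{E(f)\,\pi(\operatorname{supp}f)}.\tag{5}
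$$

By density, it suffices to prove the quadratic inequalities below for bounded $f$. We use the following layer-cake identity. For bounded $g\ge0$ on $A$ and $S_s=\{g>s\}$,
$$
\int_0^\infty\left\{\iint_{S_s\times(A\setminus S_s)}k+\int_{S_s}\beta\right\}ds=\iint_{A\times A}k\,(\nabla g)_++\int_A\beta g.\tag{6}
$$

Call a set a *trap* if it supports a function with $E(f)<\|f\|^2$. Let $n(S)$ be the largest number of disjoint traps contained in $S$. This number is monotone, and superadditive over disjoint sets. Functions with disjoint supports satisfy
$$
E\Big(\sum_jf_j\Big)\le2\sum_jE(f_j),\tag{7}
$$
because at most two of the $\nabla f_j$ are nonzero at any pair of points. Hence $L+1$ disjoint traps would give $\lambda_{L+1}<2/D=\lambda$. It follows that $n(\mathcal X)\le L$.

### S2 Dividing a set among several potentials

The first lemma is a spectral counterpart of partition theorems under degree constraints, such as that of Stiebitz (1996).

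**Lemma 1.** *Let $\alpha_1,\alpha_2$ be bounded functions on $W$ such that $E_W(f)+\int_W(\alpha_1+\alpha_2)f^2\ge0$ for all $f$. For any $\eta,\varepsilon>0$, there is a partition $W=W_1\sqcup W_2$, with empty parts allowed, such that for $i=1,2$ and all $f$,*
$$
(1+2\eta)E_{W_i}(f)+\int_{W_i}\left\{\alpha_i+\frac{2\varepsilon^2D}\eta-\varepsilon R(x,W\setminus W_i)\right\}f^2\ge0 .
$$

*Proof.* We construct a positive supersolution and take a minimum cut whose capacities are determined by it.

*The supersolution.* Put $\theta=\varepsilon^2D/\eta$ and $\mathcal H=\Delta_W+\alpha_1+\alpha_2+2\theta$. For large $b$, the operator $bI-\mathcal H$ on $L^2(W)$ preserves nonnegative functions and has norm at most $b-2\theta$. The Neumann series shows that $u=\mathcal H^{-1}1\in L^2(W)$ satisfies $u\ge1/b$.

Set $U=u^{1/(1+\eta)}$, $r=U(y)/U(x)$, and $\Gamma(x)=\int_W(\sqrt r-1)^2R(x,dy)$. The elementary inequalities
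$$
r^{1+\eta}-1-(1+\eta)(r-1)\ge\eta(r\log r-r+1)\ge\eta(\sqrt r-1)^2
$$
give $(1+\eta)\Delta_WU/U\ge\Delta_Wu/u+\eta\Gamma$. With $\beta_i=\alpha_i+\theta-\eta\Gamma/2$, we therefore have
$$
(1+\eta)\Delta_WU+(\beta_1+\beta_2)U\ge0.\tag{8}
$$
Both $U$ and $\beta_iU$ lie in $L^2(W)$.

*The cut.* Let $k=(1+\eta)|\nabla U|+2\varepsilon\sqrt{U(x)U(y)}$, and choose $A\subset W$ to minimize
$$
\Phi(A)=\iint_{A\times(W\setminus A)}k-\int_A\beta_1U-\int_{W\setminus A}\beta_2U.
$$
To see that a minimizer exists, consider
$$
g\mapsto\tfrac12\iint_{W\times W}k|\nabla g|-\int_W\{g\beta_1+(1-g)\beta_2\}U.
$$
This functional is convex and continuous on the weakly compact set $\{0\le g\le1\}\subset L^2(W)$, so it attains its minimum. It equals $\int_0^1\Phi(\{g>s\})\,ds$, so almost every level set of a minimizer minimizes $\Phi$.

Put $A'=W\setminus A$. For $S\subset A$, the inequality $\Phi(A\setminus S)\ge\Phi(A)$ reads
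$$
\iint_{S\times(A\setminus S)}k-\iint_{S\times A'}k+\int_S(\beta_1-\beta_2)U\ge0.
$$
Add the integral of (8) over $S$, use $\nabla U\le|\nabla U|$ on $S\times A'$, and divide by two. This gives
$$
\iint_{S\times(A\setminus S)}\left\{(1+\eta)(\nabla U)_++\varepsilon\sqrt{U(x)U(y)}\right\}-\varepsilon\iint_{S\times A'}\sqrt{U(x)U(y)}+\int_S\beta_1U\ge0.\tag{9}
$$

*From sets to functions.* Apply (6) to (9) with $g=f^2/U$. Picone's inequality,
$$
\nabla U\,\nabla g=(1-r)f(x)^2+(1-r^{-1})f(y)^2\le(\nabla f)^2,
$$
bounds the term containing $(\nabla U)_+$ by $(1+\eta)E_A(f)$. The two terms containing $\varepsilon$ become
$$
\frac\varepsilon2\iint_{A\times A}\left|\sqrt r f(x)^2-\frac{f(y)^2}{\sqrt r}\right|-\varepsilon\iint_{A\times A'}\sqrt rf(x)^2.
$$
By the triangle inequality and symmetry, this is at most
$$
\frac\varepsilon2\iint_{A\times A}|\nabla(f^2)|+\varepsilon\iint_{A\times W}|\sqrt r-1|f(x)^2-\varepsilon\int_AR(x,A')f^2.
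$$
By Young's inequality, the first term is at most $\eta E_A(f)+\frac\theta2\|f\|_A^2$, and the second is at most $\frac12\int_A(\eta\Gamma+\theta)f^2$. Adding $\int_A\beta_1f^2$ proves the claim for $W_1=A$. The argument for $W_2=A'$ is symmetric. ∎

**Lemma 2.** *Let $N$ be a power of two, and let $\alpha_1,\dots,\alpha_N$ be bounded with $E_W(f)+\int_W\sum_i\alpha_if^2\ge0$ for all $f$. For every $\varepsilon>0$, there is a partition $W=W_1\sqcup\dots\sqcup W_N$, with empty parts allowed, such that for all $i$ and $f$,*
$$
e^8E_{W_i}(f)+\int_{W_i}\left\{\alpha_i+4N\varepsilon^2D-\varepsilon R(x,W\setminus W_i)\right\}f^2\ge0.
$$

*Proof.* Repeatedly halve the set of indices. Suppose that a group of $m$ indices has been assigned a set $W'$, and that $\gamma E_{W'}$ plus the sum of their current potentials is a nonnegative form, where $\gamma\ge1$.

Divide by $\gamma$ and apply Lemma 1 to the sums over the two halves of the group, with parameters $\eta=\sqrt{m/N}$ and $m\varepsilon/(2\gamma)$. After multiplying back, $\gamma$ is replaced by $(1+2\eta)\gamma$. Share the added potential equally among the $m/2$ indices of each half. Each index receives at most
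$$
\sqrt{mN}\,\varepsilon^2D-\varepsilon R(x,W''),
$$
where $W''$ is the set assigned to the other half.

Over $m=N,N/2,\dots,2$, we have $\sum\sqrt{m/N}\le4$, so the final $\gamma$ is at most $e^8$. The sets $W''$ encountered by index $i$ partition $W\setminus W_i$. ∎

### S3 Construction of cores

We need a Caccioppoli-type inequality that tolerates a small error on every edge.

**Lemma 3.** *Let $\chi:A\to[0,1]$, let $\beta$ be bounded, and let $a\ge0$. Suppose that $\iint_{S\times(A\setminus S)}(\nabla\chi-a\rho)+\int_S\beta\le0$ for every $S\subset A$. Then, for all $f$,*
$$
\int_A(1+\chi)\beta f^2+\frac14\iint_{A\times A}f(x)^2(\nabla\chi)^2\le18E_A(f)+2a^2\|f\|_A^2.
$$

*Proof.* Apply (6) with $g=(1+\chi)f^2$ and symmetrize to get
$$
\tfrac12\iint_{A\times A}(\nabla\chi\nabla g-a\rho|\nabla g|)+\int_A\beta g\le0.
$$
Let $\bar f=[\{f(x)^2+f(y)^2\}/2]^{1/2}$. The product rule gives $|\nabla g-\bar f^2\nabla\chi|\le4\bar f|\nabla f|$. With $p=\bar f|\nabla\chi|$, $q=|\nabla f|$ and $z=a\rho\bar f$, the integrand of the double integral is therefore at least
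$$
p^2-4pq-zp-4zq\ge\tfrac12p^2-18q^2-3z^2.
$$
Integrate, using $\iint_{A\times A}z^2\le a^2\|f\|_A^2$. ∎

For bounded $\chi\ge0$ and $a\ge0$, define
$$
J_a(\chi)=E(\chi)+2aV(\chi)+\int(2\chi-\chi^2).
$$
If $J_0(\chi)<0$, the support of $\chi$ is a trap. Call $\chi$ *$a$-stable* if $J_a(\chi')\ge J_a(\chi)$ whenever $0\le\chi'\le\chi$. This one-sided minimality is similar to that of the shape subsolutions of Bucur (2012). Put
$$
\Theta_a(z)=z+a\rho\quad(z>0),\qquad\Theta_a(z)=z-a\rho\quad(z\le0).
$$

**Lemma 4.**

*(i) For $0<\eta\le1$, we have $J_a((1+\eta)\chi)\le(1+\eta)^2\{J_a(\chi)-\eta\int\chi\}$.*

*(ii) If $J_a(\chi)<0$, there is a nonzero $a$-stable function below $\chi$.*

*(iii) If $\chi$ is $a$-stable, then $J_a(\chi)\le0$, and every $S\subset\operatorname{supp}\chi$ satisfies*
$$
\iint_{S\times S^c}\Theta_a(\nabla\chi)\le\int_S(\chi-1).
$$

*(iv) If $\chi$ is nonzero and $a$-stable and $0<\delta<1$, then $(\chi-\delta)_+/(1-\delta)$ is nonzero and $a/(1-\delta)$-stable.*

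*Proof.* Part (i) follows by expanding $J_a$ and using $2/(1+\eta)\ge1$.

For (ii), start from $\chi_0=\chi$. Choose $0\le\chi_{k+1}\le\chi_k$ without increasing $J_a$, and within $2^{-k}$ of the infimum of $J_a$ below $\chi_k$. The sequence converges in $L^2$, and $J_a$ is continuous. The limit is therefore $a$-stable and has negative $J_a$.

For (iii), comparison with zero gives $J_a(\chi)\le0$. If $\chi$ is bounded away from zero on $S$, the displayed inequality says that the right derivative of $J_a(\chi-s\mathbf 1_S)$ at $s=0$ is nonnegative. General $S$ follow by dominated convergence.

For (iv), let $\underline\chi=\min(\chi,\delta)$ and $0\le\varphi\le(\chi-\delta)_+/(1-\delta)$. The function $\underline\chi$ is maximal on the support of $\varphi$. Hence $\Delta\underline\chi\ge0$ there, and $\nabla\underline\chi\,\nabla\varphi\ge0$ everywhere. Expanding gives
$$
J_a(\underline\chi+(1-\delta)\varphi)=J_a(\underline\chi)+(1-\delta)^2J_{a/(1-\delta)}(\varphi)+2(1-\delta)\int\varphi\,\Delta\underline\chi.
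$$
The largest permitted $\varphi$ minimizes the left side and maximizes the last term, so it minimizes $J_{a/(1-\delta)}$. It is nonzero because $J_a(\chi)\le0$ forces $\chi\ge2$ on a set of positive measure. ∎

The next lemma averages over truncations, as in the capacitary method of Maz'ya (2011).

**Lemma 5.**

*(i) If $W$ supports a function with $E(u)<\|u\|^2/32$, then it supports a function $0\le\chi\le4$ with $J_0(\chi)<0$.*

*(ii) There is a universal $c_1>0$ with the following property. Let $\varphi\le H\le10$ be $a$-stable with $a\le1$, let $T=\operatorname{supp}\varphi$, and let $0<\eta\le1$. Suppose that $E_T(f)<c_1\eta^2\inf_b\|f-b\|_T^2$ for some $f$. Then there are two functions with disjoint supports in $T$, with values in $[0,(1+\eta)H]$, and with $J_0<0$.*

*Proof.* For $s,\varepsilon>0$, let $z_s(p)=\min\{(p-s)_+/(\varepsilon s),2\}$. This function is nondecreasing and $1/(\varepsilon s)$-Lipschitz in $p$. By scaling, for $p\ge0$,
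$$
\int_0^\infty z_s(p)\,ds=I_1p,\qquad\int_0^\infty z_s(p)\,2s\,ds=I_2p^2,\qquad I_1,I_2\le2.
$$
It follows that, for $u\ge0$ and any $A$,
$$
\int_0^\infty E_A(z_s(u))\,2s\,ds\le\frac4\varepsilon E_A(u),\qquad\int_0^\infty V_A(z_s(u))\,2s\,ds\le2V_A(u^2).\tag{10}
$$

(i) Replace $u$ by $|u|$, take $\varepsilon=1/2$, and put $\chi_s=2z_s(u)$. The function $2\chi_s-\chi_s^2$ vanishes where $u\le s$, equals $-8$ where $u\ge2s$, and never exceeds $1$. Hence
$$
\int_0^\infty J_0(\chi_s)\,2s\,ds\le32E(u)+\left(\tfrac34-2\right)\|u\|^2<0,
$$
and some $\chi_s$ has the required property.

(ii) Choose $b$ so that $(f-b)_+$ and $(f-b)_-$ have equal norms on $T$. Let $u$ be either of them, and put $\varepsilon=\sqrt{2c_1}\,\eta$. Then $u\ne0$ and $E_T(u)\le\varepsilon^2\|u\|_T^2$. It suffices to find one of the required functions supported in $T\cap\{u>0\}$.

Put $\zeta_s=z_s(u)-1$. Define $\varphi_s^\pm=\min\{\varphi,10(\zeta_s)_\pm\}$ on $T$ and zero elsewhere. On $T$, the difference $\Psi=\varphi_s^+-\varphi_s^-$ is the median of $-\varphi$, $10\zeta_s$ and $\varphi$. Thus, on $T\times T$,
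$$
|\nabla\varphi_s^+|+|\nabla\varphi_s^-|=|\nabla\Psi|\le\max(|\nabla\varphi|,10|\nabla\zeta_s|).
$$
On all other pairs, the left side is at most $|\nabla\varphi|$. Moreover, $|\Psi|=\varphi$ outside $Z_s=T\cap\{s<u<(1+2\varepsilon)s\}$. Therefore
$$
J_a(\varphi_s^+)+J_a(\varphi_s^-)\le J_a(\varphi)+100\{E_T(\zeta_s)+V_T(\zeta_s)+\pi(Z_s)\}.
$$
Stability gives $J_a(\varphi_s^-)\ge J_a(\varphi)$. Also, $\int_0^\infty\pi(Z_s)\,2s\,ds\le4\varepsilon\|u\|_T^2$. Together with (5) and (10), these facts give
$$
\int_0^\infty J_a(\varphi_s^+)\,2s\,ds\le1100\,\varepsilon\|u\|_T^2.\tag{11}
$$

In Lemma 4(iii) for $\varphi$, the pairs leaving $T$ contribute nonnegatively. Lemma 3 therefore applies on $T$ with $\chi=\varphi/10$, $\beta=(1-\varphi)/10$ and parameter $a/10$. For small $c_1$, it yields
$$
\int_T(1-2\varphi)u^2\le\left(180\varepsilon^2+\tfrac15\right)\|u\|_T^2\le\tfrac12\|u\|_T^2.
$$
Since $\varphi_s^+=\varphi$ where $u\ge(1+2\varepsilon)s$, we obtain
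$$
\int_0^\infty\Big(\int\varphi_s^+\Big)2s\,ds\ge(1+2\varepsilon)^{-2}\int_T\varphi u^2\ge\tfrac15\|u\|_T^2.
$$
Take $c_1$ small enough that $1100\varepsilon<\eta/5$. Comparison with (11) gives an $s$ with $J_a(\varphi_s^+)<\eta\int\varphi_s^+$. By Lemma 4(i), the function $(1+\eta)\varphi_s^+$ has $J_0\le J_a<0$. ∎

From now on, $a_0=1/25$ and $\Theta=\Theta_{a_0}$.

**Lemma 6.** *Suppose that $W$ supports a function with $E(u)<\|u\|^2/32$. Then there are an integer $n\ge1$, a number $1\le K\le Cn^{1/3}$, and a function $\psi:\mathcal X\to[0,K]$ such that the core $T=\{\psi>1\}$ lies in $W$ and*

*(a) $n(T)>n/2$;*

*(b) $\inf_b\|f-b\|_T^2\le Cn^{2/3}E_T(f)$ for all $f$;*

*(c) $\iint_{S\times S^c}\Theta(\nabla\psi)\le K\pi(S\cap T)-\pi(S\setminus T)$ for all $S\subset\operatorname{supp}\psi$.*

*Proof.* Put $H(x)=4(1+x^{-1/3})$. Call $\chi\ge0$ admissible if it is supported in $W$, has $J_0(\chi)<0$, and is bounded by $H(n(\operatorname{supp}\chi))$. Lemma 5(i) provides an admissible function. Choose one for which $n=n(\operatorname{supp}\chi)$ is smallest, and set
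$$
\eta=n^{-1/3}/30,\qquad\delta=\eta/(1+\eta),\qquad a=a_0\delta.
$$
We have $(1+\eta)^3\le1+n^{-1/3}/8\le H(n/2)/H(n)$. Minimality of $n$ therefore gives the following fact.

$(*)$ If $0\le\chi'\le(1+\eta)^3H(n)$ is supported in $W$ and $J_0(\chi')<0$, then $n(\operatorname{supp}\chi')>n/2$.

Take a nonzero $0$-stable $\chi_0\le\chi$. Lemma 4(iii) gives $\pi(\operatorname{supp}\chi_0)\le\int\chi_0$ and $E(\chi_0)\le\|\chi_0\|^2\le8\int\chi_0$. By (5), $V(\chi_0)\le3\int\chi_0$. Hence
$$
J_a(\chi_0)\le6a\int\chi_0<\eta\int\chi_0.
$$
By Lemma 4(i) and (ii), there is a nonzero $a$-stable $\chi_1\le(1+\eta)\chi_0$. Define
$$
\psi=\chi_1/\delta,\qquad K=10/\delta,\qquad\varphi=(1+\eta)(\chi_1-\delta)_+.
$$
Dividing the inequality in Lemma 4(iii) for $\chi_1$ by $\delta$ proves (c).

By Lemma 4(iv), $\varphi$ is nonzero and $(1+\eta)a$-stable. Its support is $T$, and it is bounded by $(1+\eta)^2H(n)\le10$. Lemma 4(i) gives $J_0((1+\eta)\varphi)<0$, so $(*)$ proves (a).

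Suppose that the Poincaré inequality on $T$ failed with constant $1/(c_1\eta^2)$. Lemma 5(ii) and $(*)$ would then give two disjoint subsets of $\operatorname{supp}\chi$, each containing more than $n/2$ disjoint traps. This contradicts the definition of $n$ and proves (b). ∎

### S4 Proof of Proposition 1

Start from $W=\mathcal X$. As long as Lemma 6 applies, remove the resulting core from $W$. The lemma applies at least once, since $E(1)=0$. Each core contains a trap, so the process ends with $m\le L$ disjoint cores $T_1,\dots,T_m$. Denote their associated quantities by $n_j,K_j,\psi_j$. By Lemma 6(a) and the stopping rule,
$$
\sum_jn_j<2L,\qquad\|f\|^2\le32E(f)\quad\text{for all $f$ supported in the final set }W.\tag{12}
$$

Put $\psi=\max_j\psi_j$. Then $\psi\le1$ on $W$ and $\psi=\psi_j$ on $T_j$. For $x\in W$, define
$$
\kappa_j(x)=\int_{T_j}\{\psi(y)-\psi(x)+a_0\rho\}R(x,dy),\qquad\kappa=\sum_j\kappa_j.
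$$
These functions are bounded and nonnegative, and $\kappa(x)\ge a_0\rho R(x,W^c)$.

**Step 1: an inequality on the remainder.** We show that, with $C_1=5000$,
$$
\|f\|_W^2\le C_1\,G(f),\qquad G(f):=E_W(f)+\int_W\kappa f^2.\tag{13}
$$
Set $\psi_0=0$. Given $S\subset W$, let $S_j$ consist of the points of $S$ at which $j$ is the least index in $\{0,\dots,m\}$ with $\psi_j=\psi$. Lemma 6(c) and $\Theta(0)<0$ give
$$
\sum_{j=0}^m\iint_{S_j\times S_j^c}\Theta(\nabla\psi_j)\le-\pi(S\cap\{\psi>0\}).
$$

Suppose that $x\in S_i$, $y\in S_j$ and $i<j$. The numbers $z=\psi_i(x)-\psi_i(y)$ and $z'=\psi_j(y)-\psi_j(x)$ have a strictly positive sum, so $\Theta(z)+\Theta(z')\ge0$. By symmetry of $\omega$, pairs within $S$ can thus be dropped. For $x\in S_j$ and $y\notin S$, we have $\nabla\psi_j\ge\nabla\psi$. Since $\Theta(z)\ge z-a_0\rho$, it follows that
$$
\iint_{S\times(W\setminus S)}(\nabla\psi-a_0\rho)+\int_S(\mathbf 1[\psi>0]-\kappa)\le0.
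$$
Lemma 3 now gives
$$
Y:=\int_{W\cap\{\psi>0\}}f^2+\frac14\iint_{W\times W}f(x)^2(\nabla\psi)^2\le18G(f)+2a_0^2\|f\|_W^2.
$$

Let $\tilde f=(1-\psi)f\mathbf 1_W$. For $x\in W$ and $y\notin W$, we have $\{1-\psi(x)\}^2\le\psi(y)-\psi(x)$. Using the product rule on $W\times W$, we get
$$
E(\tilde f)\le2E_W(f)+\iint_{W\times W}f(x)^2(\nabla\psi)^2+\int_W\kappa f^2\le2G(f)+4Y.
$$
By (12),
$$
\|f\|_W^2\le Y+\|\tilde f\|^2\le64G(f)+129Y\le2386\,G(f)+258a_0^2\|f\|_W^2.
$$
Since $258a_0^2<1/2$, this proves (13).

**Step 2: an inequality for each core.** Let $P\subset W$ be arbitrary, and let $f$ have mean zero on $T_j$. We show that
$$
\int_{T_j}\{1+\rho R(x,T_j^c)\}f^2+\int_P\kappa_jf^2\le Cn_jE_{T_j\cup P}(f).\tag{14}
$$
For $x\in T_j$, put
$$
q(x)=\int_{T_j^c}(\nabla\psi_j+a_0\rho)R(x,dy)\ge a_0\rho R(x,T_j^c).
$$
By Lemma 6(c), Lemma 3 applies on $T_j$ with $\chi=\psi_j/K_j$, $\beta=q/K_j-1$ and $a=a_0/K_j$. Combining it with Lemma 6(b) gives
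$$
\int_{T_j}qf^2\le K_j\{18E_{T_j}(f)+4\|f\|_{T_j}^2\}\le Cn_jE_{T_j}(f).
$$
This and Lemma 6(b) bound the first integral in (14). For the second, use $f(x)^2\le2(\nabla f)^2+2f(y)^2$, the symmetry of $\omega$, and $\psi\ge\psi_j$:
$$
\int_P\kappa_jf^2\le2(K_j+1)E_{T_j\cup P}(f)+2\int_{T_j}qf^2.
$$

**Step 3: assigning the remainder.** Let $N$ be a power of two with $2L\le N<4L$. Put $\varepsilon=c_2\rho/N$, where $c_2=(8C_1)^{-1/2}\le a_0$. By (12), we can give $n_j$ of the indices $1,\dots,N$ to core $j$, for every $j$. For an index $i$ belonging to core $j$, set
$$
\alpha_i=\frac{2\kappa_j}{n_j}-\frac1{C_1N}-\varepsilon R(x,W^c).
$$
For each unused index, use the same formula without its first term. Then $\sum_i\alpha_i\ge\kappa-1/C_1$, so (13) verifies the hypothesis of Lemma 2. Since $4N\varepsilon^2D=1/(2C_1N)$, the resulting sets satisfy
$$
\frac1N\int_{W_i}\left\{\frac1{2C_1}+c_2\rho R(x,W_i^c)\right\}f^2\le e^8E_{W_i}(f)+\frac2{n_j}\int_{W_i}\kappa_jf^2.\tag{15}
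$$
For an unused index the last term is absent, and $f=1$ shows that $W_i$ is null.

Let $P_j$ be the union of the sets $W_i$ belonging to core $j$, and put $A_j=T_j\cup P_j$. These sets partition $\mathcal X$. Given $f$, subtract its mean on $T_j$, and sum (15) over the indices of core $j$. By (14), the right side is at most $CE_{A_j}(f)$, because the factors $n_j$ cancel. Multiply by $N$, add the bound on $T_j$ from (14), and use $n_j<2L$ to obtain
$$
\int_{A_j}\{1+\rho R(x,A_j^c)\}f^2\le CL\,E_{A_j}(f).
$$
Dividing by $D=2/\lambda$ proves (1). ∎

### S5 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* The matrix $Q_{ij}=\int M(x,A_j)\pi_i(dx)$ is irreducible because $\lambda_2>0$, and its invariant distribution is $(\pi(A_i))_i$. Each constrained chain is stationary and ergodic. Hence $\hat Q\to Q$ and $\hat p_i\to\pi(A_i)$ almost surely.

Regard $g$ as a vector indexed by the compartments. Since $\hat p^\top(\hat Q-I)g=0$,
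$$
\hat\pi h=\sum_i\hat p_i\left\{\hat\pi_ih+((\hat Q-I)g)_i\right\}.
$$
Put
$$
\xi_i^t=h(X_i^t)-F(X_i^t,\tilde X_i^{t+1})=h(X_i^t)+g(\tilde X_i^{t+1})-g(X_i^t)+v(X_i^{t+1})-v(X_i^t).
$$
The terms in $v$ telescope, so the expression in braces equals $n_i^{-1}\sum_{t<n_i}\xi_i^t+O_P(1/n)$.

By (2), the $\xi_i^t$ are stationary, ergodic, square-integrable martingale differences. Their sums, divided by $\sqrt{n_i}$, converge in law to a centered normal variable with variance $\mathbb E(\xi_i^0)^2$ (Billingsley, 1961). This variance is the $i$-th integral in (3) divided by $\pi(A_i)$. Independence and Slutsky's theorem complete the proof. ∎

*Proof of Proposition 3.* Put $P=\sum_i\mathcal E_{A_i}(v)$. With proportional lengths, (3) becomes
$$
\sigma^2_{\rm mod}(h)+\|h\|^2=\iint F^2\,\pi(dx)M(x,dy)=2P+2\mathcal E(g).\tag{16}
$$

Let $u=(I-M)^{-1}h$, so that $2\mathcal E(u)=\sigma^2(h)+\|h\|^2$. By (2) and antisymmetry,
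$$
\mathcal E(u)=\langle h,u\rangle=\tfrac12\iint F\,\nabla u\,\pi(dx)M(x,dy)\le\sqrt{P+\mathcal E(g)}\sqrt{\mathcal E(u)}.
$$
This proves the lower bound in (4). Similarly, $\mathcal E(g)=\langle h,g\rangle\le\sqrt{\mathcal E(u)\mathcal E(g)}$, so $\mathcal E(g)\le\mathcal E(u)$.

We may add a constant to $v$ on each compartment. By (1), the constants can be chosen so that
$$
\|v\|^2\le\frac{CL}\lambda P,\qquad\sum_i\int_{A_i}M(x,A_i^c)v^2\le\frac{CL}{\sqrt\lambda}P.
$$
The definition of $v$ gives $P=\langle h,v\rangle-\langle(I-M)g,v\rangle$. Only pairs in different compartments contribute to the last inner product. The Cauchy–Schwarz inequality therefore gives
$$
P\le\|h\|\sqrt{CLP/\lambda}+\sqrt{\mathcal E(g)}\sqrt{2CLP/\sqrt\lambda}.
$$
Thus $P\le CL\{\|h\|^2/\lambda+\mathcal E(u)/\sqrt\lambda\}$. Substituting in (16) and using $\lambda\le2$ proves the upper bound. ∎

### S6 Proof of Proposition 4

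Let $Z\le2L\Lambda$ be the total mass. Then $Z\mathcal E(f)$ is the sum of $(\nabla f)^2$ over the edges.

*The eigenvalue.* Every $(L+1)$-dimensional space contains a nonzero function $f$ that vanishes at all modes. On each leg, including the hub, $f^2$ is at most $\ell$ times the sum of $(\nabla f)^2$ along that leg. Charge mass $\ell$ of the hub to each leg, so that each leg carries mass at most $3\ell$ apart from its mode. Then $\|f\|^2\le3\ell^2\mathcal E(f)$, which gives $\lambda\ge1/(3\ell^2)$.

For the upper bound, take the $L$ indicators of the modes and the function that rises linearly on every leg from $0$ at the mode to $1$ at the hub. These have disjoint supports and Rayleigh quotients at most $1/\ell^2$. By (7), $\lambda\le2/\ell^2$.

*Part (a).* If two modes share a compartment, the indicator of one of them shows that the relaxation time is at least $\Lambda/(2L)>\max(B,L\ell^2)$. A disconnected compartment has infinite relaxation time. For both (a) and (b), we may therefore assume that there are $L$ connected compartments with $t_i\in A_i$.

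Relabel so that the hub is in $A_1$. Then $A_1$ contains all of leg $1$, and each leg $j\ne1$ has exactly one edge between $A_1$ and $A_j$. Let $f$ rise linearly along leg $1$ from $0$ at $t_1$ to $1$ at the hub, and let it equal $1$ on the rest of $A_1$. Then
$$
Z\mathcal E_{A_1}(f)=1/\ell,\qquad Z\inf_b\|f-b\|_{A_1}^2\ge\inf_b\{\Lambda b^2+L\ell(1-b)^2\}\ge L\ell/2.
$$
This proves (a).

*Part (b).* We have $\pi(A_1)\ge\Lambda/Z\ge1/(2L)$. Let $h(t_1)=1$, let $h(t_j)=-1/(L-1)$ for $j\ne1$, and let $h=0$ elsewhere. Then $\pi h=0$ and $\|h\|^2\le2\Lambda/Z$. Using only the edges from $t_1$ to the other modes,
$$
\langle h,f\rangle^2\le\frac{\Lambda^2}{(L-1)Z}\,\mathcal E(f)\qquad\text{for all }f.
$$
Taking $f=(I-M)^{-1}h$ gives $\sigma^2(h)\le4\Lambda^2/(LZ)$. Since $\Lambda\ge6L\ell$,
$$
L\left\{\frac{\sigma^2(h)}{\sqrt\lambda}+\frac{\|h\|^2}\lambda\right\}\le\frac{4\sqrt3\,\ell\Lambda^2+6L\ell^2\Lambda}Z\le\frac{8\ell\Lambda^2}Z.\tag{17}
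$$

Normalize the weights so that $\sum_iw_i\pi(A_i)=1$, and write $w(x)=w_i$ on $A_i$. The weighted estimator is a ratio whose denominator tends to one. Its numerator is the unit-weight estimator for the target $w\pi$, the weighted kernel, and the function $h/w$. We apply Proposition 2 to this problem and let $F$ be the corresponding function.

An edge between $A_i$ and $A_j$, including the case $i=j$, now has conductance $\min(w_i,w_j)/Z$. Call $F$ times this conductance the current. By (2), the net current out of a state $x$ is $h(x)\pi(\{x\})$. The total current out of $A_1$ is therefore $\Lambda/Z$.

Exactly two edges join $A_1$ to each other compartment $A_j$: the direct edge and one edge of leg $j$. They have the same conductance and the same value of $F$. Half of the total current thus leaves through the legs. Since $h$ vanishes on $A_1\setminus\{t_1\}$, every edge of leg $1$ carries current $\Lambda/(2Z)$, and so has $|F|=\Lambda/(2w_1)$.

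Keep only the summand $i=1$ in (3), and count these $\ell$ edges in both directions:
$$
\sigma_{\rm mod}^2(h)\ge\frac{w_1\pi(A_1)}{\nu_1}\left\{\frac{\ell\Lambda^2}{2Zw_1}-\frac\Lambda{Zw_1}\right\}\ge\frac{\pi(A_1)}{\nu_1}\cdot\frac{\ell\Lambda^2}{4Z}.
$$
Comparison with (17) proves (b). ∎

### S7 Proofs of the corollaries

We use a standard dimension argument; see Ge, Lee and Risteski (2018) and Koehler, Lee and Vuong (2025). Suppose that $\pi$ is a sum of at most $L$ measures $\mu_i$ and that $\sum_i\mathcal E_i\le\mathcal E$, where $\mathcal E_i$ has spectral gap at least $\gamma$ with respect to $\mu_i$. Every $(L+1)$-dimensional space contains a nonzero $f$ with mean zero under all $\mu_i$. This function satisfies $\gamma\|f\|^2\le\mathcal E(f)$, so $\lambda_{L+1}\ge\gamma$.

*Proof of Corollary 1.* Let $\mu_i$ be the mixture components multiplied by their mixture weights, and let $\mathcal E_i$ be their Metropolis forms. The density inequality
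$$
\min\{\pi(x),\pi(y)\}\ge\sum_i\min\{\mu_i(x),\mu_i(y)\}
$$
gives $\sum_i\mathcal E_i\le\mathcal E$. Hence $\lambda\ge\gamma$, and Proposition 1 applies. ∎

*Proof of Corollary 2.* Take $\mu_i=b_i\pi$. The form of stratum $i$ weights each pair by $\min\{b_i(x),b_i(y)\}$, and these weights sum to at most one. Hence $\tau_{\rm over}\ge1/\lambda$. Partitions are the special case of indicator functions, and Proposition 1 gives the last inequality.

In the example, let $b_i=1$ on mode $i$ and the interior of its leg, $b_i=1/L$ at the hub, and $b_i=0$ elsewhere. Stratum $i$ is a path. In the units of the masses, its total resistance is $\ell-1+L\le2\ell$, and its mass outside $t_i$ is at most $3\ell$. Applying the Cauchy–Schwarz inequality along the path to $f-f(t_i)$ bounds its relaxation time by $6\ell^2$. Proposition 4(a) gives $\tau_{\rm mod}\ge L\ell^2/2$, which completes the proof. ∎
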